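\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\ha}{\hat a}
\newcommand{\hb}{\hat b}
\newcommand{\hz}{\hat z}

\title{Scaling Limits of Arbitrary Roughness\\ under Gradient Descent for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
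We construct a regression problem on which gradient descent imposes no regularity in depth on the weights of a deep residual network. The activation is $\tanh$, the $N$ inputs form a regular simplex, and the labels are a linear function of the inputs, close to the identity. Three points in the plane suffice. For every large depth $L$ and every non-constant $\phi\in\R^L$, there are initializations arbitrarily close to zero from which gradient descent converges to zero loss and a fixed coefficient of the trained weights, read along the layers, is exactly an affine image of $\phi$ with non-vanishing amplitude. As $L\to\infty$, every non-constant continuous function arises in this way from a uniform scaling limit. In particular, the limit may have infinite $p$-variation for every $p$. The example lies on a sharp threshold: its inputs have coherence $1/(N-1)$, while for any smaller coherence and a small initial loss every scaling limit is Lipschitz. Proofs combine a separation of time scales with a degree argument.
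\end{abstract}
\tableofcontents

\section{Introduction}

The trained weights of a deep residual network with a smooth activation often look like a regular function of the layer index, although the loss does not ask for this \cite{CCRX}. Such regularity is what allows a trained network to be compared with a differential equation, and the $p$-variation of the weights controls the stability of the network \cite{BFT}. It is therefore natural to ask how much regularity gradient descent guarantees.

Cont, Rossier and Xu \cite{CRX} studied this question for networks of depth $L$ with residual branches scaled by $L^{-1/2}$. They allow any initialization of size $\OO(L^{-1})$, and assume a small initial loss and unit data whose \emph{coherence} $\max_{i\ne j}|x_i^\top x_j|$ is at most a small multiple of $1/N$. They prove a linear convergence estimate over a training horizon of order $\log L$. They also prove that if the rescaled weights $L^{1/2}A_{\lfloor Ls\rfloor}$ converge uniformly in $s$ at rate $o(L^{-1/2})$, then the limit has finite $2$-variation \cite[Proposition 3.7]{CRX}. From their experiments, they attribute the persistence of smoothness to the architecture and the algorithm, independently of the initialization.

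In the present work we determine how far this picture extends when training is run to convergence. It holds, with Lipschitz limits, for every coherence below $1/(N-1)$. At coherence $1/(N-1)$, initializations that are arbitrarily small produce interpolating networks whose weights follow any prescribed profile.

\subsection{Regularity of trained weights as a function of the layer}

The closest results after \cite{CRX} are also positive. For linear residual networks with a small initial loss and a smooth initialization, Sander, Ablin and Peyr\'e \cite{SAP} prove convergence to a Lipschitz scaling limit, uniformly in training time. Marion, Wu, Sander and Biau \cite{MWSB} treat nonlinear networks scaled by $L^{-1}$. They obtain a Lipschitz limit for finite training times, and for infinite time under a Polyak--\L ojasiewicz inequality that is uniform in $L$. With the scaling of \cite{CRX}, a network with bounded rescaled weights is asymptotically linear \cite{CCRX}, so one might expect the conclusion of \cite{SAP} to carry over, at least for linear labels. Our example shows that it does not, even though the nonlinearity changes the outputs by only $\OO(L^{-1})$.

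Rough weights are known to occur when the roughness is present from the start, at full scale. This is the case for independent initializations \cite{Chizat} and for the correlated initializations of \cite{MFBV,BNP}. In our example the rescaled initial weights may tend to zero as fast as one likes, and training amplifies them to order one. We know of no earlier result that realizes prescribed scaling limits in this way.

In linear regression one can select the limit of gradient descent through the initialization \cite{GA}, but there the freedom vanishes with the size of the initialization. Here it survives because the trajectory passes near a saddle point, as in the dynamics studied in \cite{JGSHG}. We use three classical tools: cone conditions from invariant manifold theory \cite{KH}, the Brouwer degree, and the \L ojasiewicz argument for descent methods \cite{AMA}.

\subsection{Contributions}

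We fix a dataset that depends neither on the depth nor on the profile to be produced. The number of samples can be arbitrarily large, and the width can be arbitrarily large compared with it.
\begin{itemize}
\item \textbf{Every profile is reachable.} At each large depth, every non-constant vector in $\R^L$ is, up to an affine map, a coefficient of weights trained to zero loss from an arbitrarily small initialization (Theorem \ref{thm:finite}).
\item \textbf{Scaling limits of arbitrary roughness.} Every non-constant continuous function is obtained from a uniform scaling limit, with an explicit rate (Theorem \ref{thm:limit}). On this dataset no finite variation exponent is valid in general, and no exponent below $2$ is valid under the rate hypothesis of \cite{CRX} (Corollary \ref{cor:p}).
\item \textbf{A sharp threshold.} For linearly independent inputs and a small initial loss, all scaling limits are Lipschitz, without any restriction on the horizon or the rate (Proposition \ref{prop:indep}). This part adapts the arguments of \cite{CRX,SAP,MWSB}, and serves to show that the coherence of the example cannot be lowered.
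\end{itemize}
Like the theorems of \cite{CRX}, our statements concern the whole class of small initializations. The initialization we construct depends on the profile. Nearby initializations give nearby trained weights, but we do not estimate their probability under a random initialization. The roughness appears after at least of order $L^2\log L$ iterations, well beyond the horizon in \cite{CRX}.

\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm, $\one=(1,\dots,1)\in\R^d$, and $\|A\|_F^2=\sum_k\|A_k\|_F^2$ for $A\in\R^{L\times d\times d}$. A vector $a\in\R^L$ is identified with the function on $[0,1]$ equal to $a_k$ on $((k-1)/L,k/L]$ and to $a_1$ at $0$. Then $\bar a=\int a$ is its mean, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, and $\nabla_a=(L\,\partial/\partial a_k)_k$ is the corresponding gradient. The value of a quantity $q$ after one gradient step is $q^+$, and $\Delta q=q^+-q$. Unless stated otherwise, the constants $c,C>0$ and those in $\OO(\cdot)$ depend only on $N$ and $d$.

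\section{Residual networks on a regular simplex}

We use the model of \cite{CRX}. Given $A\in\R^{L\times d\times d}$, the hidden states and the loss are
\begin{equation}\label{eq:net}
h_0^x=x,\qquad h_k^x=h_{k-1}^x+L^{-1/2}\sigma(A_kh_{k-1}^x),\qquad J(A)=\frac1{2N}\sum_i|h_L^{x_i}-y_i|^2,
\end{equation}
where $\sigma$ acts entrywise. Gradient descent is the iteration $A(t+1)=A(t)-\eta\nabla J(A(t))$.

Let $n\ge2$ be a power of two, let $\nu=n-1$, and let $d$ be a multiple of $2\nu$. Take a Hadamard matrix of order $n$ whose first column consists of ones, delete this column, and call the rows $\zeta_1,\dots,\zeta_n$. Let $\xi_i\in\{\pm1\}^d$ consist of $d/(2\nu)$ copies of $(\zeta_i,-\zeta_i)$. Denote by $P$ and $\Pi$ the orthogonal projections onto $\R\one$ and onto the span of the $\xi_i$. Then $\Pi$ has rank $\nu$, and
\begin{equation}\label{eq:xi}
\one^\top\xi_i=0,\qquad \xi_i^\top\xi_j=-\frac d\nu\quad(i\ne j),\qquad \sum_i\xi_i=0,\qquad\sum_i\xi_i\xi_i^\top=\frac{nd}{\nu}\Pi .
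\end{equation}
We also fix the unit vector $\ee=d^{-1/2}\xi_1$.

\begin{assumption}\label{ass} With $n$ and $d$ as above and $N=n+1$:
\begin{itemize}
\item[(i)] Activation function: $\sigma=\tanh$.
\item[(ii)] Simplex inputs: $x_0=-w_0\one$ and $x_i=u_0\one+v_0\xi_i$ for $1\le i\le n$, where $w_0=d^{-1/2}$, $u_0=w_0/n$ and $v_0=(w_0^2-u_0^2)^{1/2}$.
\item[(iii)] Linear labels: $y_i=e^{\eps P}x_i$.
\item[(iv)] Small parameters: $0<\eps\le\eps_0(N,d)$, $0<\eta\le\eta_0(N,d)$ and $L\ge L_0(N,d,\eps)$.
\end{itemize}
\end{assumption}
The inputs are unit vectors with $x_i^\top x_j=-1/(N-1)$ for all $i\ne j$. For $n=d=2$ they form an equilateral triangle. The loss at $A=0$ is $(e^\eps-1)^2/(2n)$, which is as small as we please. The labels have norm $1+\OO(\eps)$, and Remark \ref{rem:unit} gives a variant with unit labels. The thresholds in (iv) are fixed by the proofs. In particular they make
\[
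\delta:=\eps+\eta+L^{-1/12}
\]
sufficiently small in terms of $N$ and $d$. Assumption \ref{ass} is in force in Sections \ref{sec:bounds}--\ref{sec:limit}.

\section{Dynamics of the weights under gradient descent}

The argument runs as follows. In Section \ref{sec:bounds} we show that gradient descent preserves the weights of the form
\begin{equation}\label{eq:family}
A_k=\eps L^{-1/2}(a_kP+b_k\Pi),\qquad z=(a,b)\in\R^L\times\R^L,
\end{equation}
and that the loss of such weights is a sum of three squares. Two of them relax in $\OO(\eta^{-1}\log L)$ iterations and impose $\bar a\approx1$ and $\bar b\approx0$. The third is of order $L^{-2}$ and comes from the cubic term of $\tanh$. It drives a slow motion, whose leading part is
\begin{equation}\label{eq:model}
\dot a=b^2-a^2+\textstyle\int(a^2-b^2),\qquad \nu\dot b=2ab-2\int ab .
\end{equation}
At the equilibrium $(1,0)$ of \eqref{eq:model}, every centred perturbation of $b$ is unstable, however fast it oscillates.

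Next, in Section \ref{sec:path}, we prove that every small non-zero centred $b(0)$ leads to zero loss, and that $b$ never becomes constant on the way. The estimates must cover all directions of $b(0)$, including those concentrated on one layer, so we cannot assume that $z$ stays bounded as $L\to\infty$. In Section \ref{sec:finite}, a degree argument then shows that all final directions of $b$ are attained. We pass to the scaling limit in Section \ref{sec:limit}, and treat independent inputs in Section \ref{sec:indep}.

\subsection{Estimates for the hidden states and the loss gradients}\label{sec:bounds}

Define $f$ by $\frac12[\tanh(x+y)+\tanh(x-y)]=xf(x^2,y^2)$. Then $|f|\le1$, and near the origin $f$ is analytic with $f(p,q)=1-p/3-q+\OO(p^2+q^2)$. Set
\[
g(a,b,u,v)=1+\frac{\eps a}Lf\Big(\frac{\eps^2a^2u^2}L,\frac{\eps^2b^2v^2}L\Big)
\]
and define three scalar sequences by
\begin{equation}\label{eq:uvw}
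\begin{gathered}
u_k=u_{k-1}\,g(a_k,b_k,u_{k-1},v_{k-1}),\qquad v_k=v_{k-1}\,g(b_k,a_k,v_{k-1},u_{k-1}),\\
w_k=w_{k-1}\,g(a_k,0,w_{k-1},0).
\end{gathered}
\end{equation}
With $U=u_L/u_0$, $V=v_L/v_0$ and $W=w_L/w_0$, let
\[
X=\frac1\eps\Big(\frac{nW+U}N-e^\eps\Big),\quad Y=\frac{V-1}\eps,\quad Z=\frac{L(U-W)}{\eps^3v_0^2},\quad\theta=\frac{n\eps^4v_0^4}{N^2L^2},\quad\gamma=\frac\eta n .
\]

\begin{lemma}\label{lem:reduce}
For weights of the form \eqref{eq:family}, we have $J=\frac{\eps^2}{2n}(X^2+\nu Y^2+\theta Z^2)$. Gradient descent on $\R^{L\times d\times d}$ preserves this form, and
\begin{equation}\label{eq:gd}
\begin{aligned}
\Delta a&=-\gamma\,(X\nabla_aX+\nu Y\nabla_aY+\theta Z\nabla_aZ),\\
\nu\Delta b&=-\gamma\,(X\nabla_bX+\nu Y\nabla_bY+\theta Z\nabla_bZ).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The entries of $\xi_i$ are $\pm1$, so $\tanh(x\one+y\xi_i)=xf(x^2,y^2)\one+yf(y^2,x^2)\xi_i$. By induction, $h_k^{x_0}=-w_k\one$ and $h_k^{x_i}=u_k\one+v_k\xi_i$. Therefore
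\[
2nJ=\tfrac nN(W-e^\eps)^2+\tfrac1N(U-e^\eps)^2+\nu(V-1)^2=\eps^2(X^2+\theta Z^2+\nu Y^2).
\]
The span of $\one$ and $\xi_i$ is stable under entrywise products and under $A_k^\top$. By backpropagation, $\nabla_{A_k}J$ is thus a multiple of $\one\one^\top$ plus a sum $\sum_{i\ge1}(p\one+q\xi_i)(u_{k-1}\one+v_{k-1}\xi_i)^\top$, with $p$ and $q$ independent of $i$. By \eqref{eq:xi} it is a combination of $P$ and $\Pi$. Finally, $\|A\|_F^2=\eps^2(\|a\|^2+\nu\|b\|^2)$, which gives \eqref{eq:gd}.
\end{proof}

For bounded measurable $z=(a,b)$ on $[0,1]$, let $E_a(s)=\exp(2\eps\int_0^sa)$, $E_b(s)=\exp(2\eps\int_0^sb)$, and
\[
\Phi(z)=\int\Big(\frac13a^3E_a-ab^2E_b\Big).
\]
The gradients of this functional in $L^2(0,1)$ are
\begin{equation}\label{eq:gradPhi}
\nabla_a\Phi=a^2E_a-b^2E_b+\frac{2\eps}3\int_s^1a^3E_a,\qquad\nabla_b\Phi=-2abE_b-2\eps\int_s^1ab^2E_b .
\end{equation}
We will always have $\int|z|^3\le R:=10^5$, so that $\|z\|\le C$ and $E_a,E_b=1+\OO(\eps)$. Put $\mu=\int|a|b^2$. Then
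\begin{equation}\label{eq:Phibounds}
|\nabla_a\Phi|\le C(1+|z|^2),\quad|\nabla_b\Phi|\le C(|ab|+\mu),\quad -\langle b,\nabla_b\Phi\rangle=(2+\OO(\eps))\mu\ \text{ if }a\ge0 .
\end{equation}
For $z\in\R^L\times\R^L$, put also $\kappa=(1+\|z\|_\infty^2)/L$. Since $|z_k|^3\le RL$ and $\mu\le\min(R,\|a\|_\infty\|b\|^2)$,
\begin{equation}\label{eq:elem}
\|z\|_\infty\le CL^{1/3},\qquad\kappa\le CL^{-1/3},\qquad\mu\le C\min(1,L^{1/6}\|b\|).
\end{equation}

\begin{lemma}\label{lem:expand}
If $\int|z|^3\le R$, then $U,V,W=1+\OO(\eps)$ and, pointwise on $[0,1]$,
\begin{gather}
X=(1+\OO(\eps))(\bar a-1)+\OO(L^{-1}),\quad Y=(1+\OO(\eps))\bar b+\OO(\kappa\|b\|),\quad Z=W\Phi+\OO(\kappa),\label{eq:values}\\
\nabla_aX=W+\OO(\kappa),\quad\nabla_bY=V+\OO(\kappa),\quad|\nabla_bX|+|\nabla_aY|\le C\kappa\min(1,|b|+\|b\|),\label{eq:gradXY}\\
\nabla_aZ=W\nabla_a\Phi+\eps Z+\OO\big(\kappa(1+|z|^2)\big),\qquad\nabla_bZ=W\nabla_b\Phi+\OO\big(\kappa(|ab|+\mu)\big).\label{eq:gradZ}
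\end{gather}
\end{lemma}
The proof is in Appendix \ref{app:expand}. We also use the usual descent inequality, checked in Appendix \ref{app:descent}: whenever $\|A\|_F\le1/2$,
\begin{equation}\label{eq:descent}
J-J^+\ge(1-C\eta)\,\eta^{-1}\|\Delta A\|_F^2 .
\end{equation}
Because $\eps$ is small, this covers all weights \eqref{eq:family} with $\int|z|^3\le R$.

\subsection{Behaviour of the weights along the gradient descent path}\label{sec:path}

Inserting Lemma \ref{lem:expand} into \eqref{eq:gd} gives
\begin{align}
-\Delta a/\gamma&=WX+\theta Z(W\nabla_a\Phi+\eps Z)+\OO(\kappa)\big(|X|+|Y|+\theta|Z|(1+|z|^2)\big),\label{eq:da}\\
-\nu\Delta b/\gamma&=\nu VY+\theta ZW\nabla_b\Phi+\OO(\kappa)\big(|X|(|b|+\|b\|)+|Y|+\theta|Z|(|ab|+\mu)\big).\label{eq:db}
\end{align}
We first deduce that $X$ and $Y$ contract at a rate independent of the depth.

\begin{lemma}\label{lem:fast}
If $\int|z|^3\le R/2$, then $\|\Delta z\|_\infty\le C\gamma$, $\|\Delta b\|\le C\gamma\|b\|$, and
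\begin{align}
|X^+|&\le(1-\gamma/2)|X|+C\gamma\big(L^{-1/3}|Y|+\theta|Z|\big),\label{eq:X}\\
|Y^+|&\le(1-\gamma/2)|Y|+C\gamma\|b\|\big(L^{-1/3}|X|+L^{1/6}\theta|Z|\big).\label{eq:Y}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:values}, $|X|+|Z|\le C$ and $|Y|\le C\|b\|$. As $\theta\le L^{-2}$, the first two claims follow from \eqref{eq:Phibounds}, \eqref{eq:elem}, \eqref{eq:da} and \eqref{eq:db}. Each point $z'$ of the segment $[z,z^+]$ therefore satisfies $\int|z'|^3\le R$ and $\|b'\|\le2\|b\|$. We apply \eqref{eq:gradXY} at $z'$ and use $\int(|ab|+\mu)\le C\min(1,L^{1/6}\|b\|)$ to get
\begin{align*}
\langle\nabla_aX(z'),\Delta a\rangle&=-\gamma\big[(1+\OO(\delta))X+\OO(L^{-1/3}|Y|+\theta|Z|)\big],\\
|\langle\nabla_bX(z'),\Delta b\rangle|&\le CL^{-1/3}\textstyle\int|\Delta b|\le C\gamma L^{-1/3}(|X|+|Y|+\theta|Z|),\\
\langle\nabla_bY(z'),\Delta b\rangle&=-\gamma\big[(1+\OO(\delta))Y+\OO(\|b\|)(L^{-1/3}|X|+L^{1/6}\theta|Z|)\big],\\
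|\langle\nabla_aY(z'),\Delta a\rangle|&\le CL^{-1/3}\|b\|\|\Delta a\|\le C\gamma L^{-1/3}\|b\|(|X|+|Y|+L^{1/3}\theta|Z|).
\end{align*}
The mean value theorem yields \eqref{eq:X} and \eqref{eq:Y}.
\end{proof}

The slow motion is described by the recentred profile $\hz=(\ha,\hb)=(a-\bar a+1,\,b-\bar b)$, the vector field
\[
\FF=(\FF_a,\FF_b)=-\Big(\nabla_a\Phi-\textstyle\int\nabla_a\Phi,\ \ \nu^{-1}\big(\nabla_b\Phi-\int\nabla_b\Phi\big)\Big),
\]
and the slow time step $\Delta\tau=\gamma\theta ZW$. Define $H\ge0$ by $J=\frac{\eps^2\theta}{2n}H^2$. Let $\RR$ be the set of $z\in\R^L\times\R^L$ such that
\begin{itemize}
\item[(R1)] $Z>0$, $\ |X|\le L^{1/4}\theta Z\ $ and $\ |Y|\le L^{1/4}\theta Z\|b\|$;
\item[(R2)] $H+0.49\|\hb\|^2\le0.34$;
\item[(R3)] $\max(\frac12,\frac14|\hb_k|)\le\ha_k\le\frac43|\hb_k|+5$ for every $k$;
\item[(R4)] $\int|z|^3\le R/2$.
\end{itemize}

\begin{lemma}\label{lem:inv}
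Let $z\in\RR$. Then $z^+\in\RR$, and
\begin{gather}
|\bar a-1|\le C/L,\qquad|\bar b|\le C\kappa\|b\|,\qquad\|\Delta z\|_\infty\le C\gamma L^{-4/3}Z,\label{eq:means}\\
\begin{aligned}
\Delta\ha/\Delta\tau&=\FF_a(z)+\OO(L^{1/4}\kappa)(1+|z|^2),\\
\Delta\hb/\Delta\tau&=\FF_b(z)+\OO(L^{1/4}\kappa)(|b|+|ab|+\|b\|+\mu),
\end{aligned}\label{eq:slow}\\
\nu\langle\hb,\Delta\hb\rangle\ge(1-C\delta)\|\hb\|^2\Delta\tau,\qquad H^+\le(1-c\gamma\theta\|\hb\|^2)H.\label{eq:growth}
\end{gather}
Moreover, $|\hb_k^+|\ge|\hb_k|$ whenever $|\hb_k|\ge4$.
\end{lemma}
\begin{proof}
The bounds \eqref{eq:means} follow from (R1), \eqref{eq:values}, \eqref{eq:da} and \eqref{eq:db}. Subtracting the means in \eqref{eq:da} and \eqref{eq:db} removes the constants $WX$, $\eps\theta Z^2$ and $\nu VY$. Together with (R1), this gives \eqref{eq:slow}. Note that $L^{1/4}\kappa=\OO(\delta)$.

\smallskip\noindent\underline{Condition (R1)}: On $[z,z^+]$ we have $\int(|\nabla_aZ|+|\nabla_bZ|)\le C$, so $|\Delta Z|\le C\gamma L^{-4/3}Z$. By \eqref{eq:db} and (R1), $\|\Delta b\|\le C\gamma L^{-5/3}\|b\|$. On the other hand, Lemma \ref{lem:fast} gives
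\[
|X^+|\le(1-\gamma/4)L^{1/4}\theta Z,\qquad|Y^+|\le(1-\gamma/4)L^{1/4}\theta Z\|b\|.
\]
Hence $z^+$ satisfies (R1).

\smallskip\noindent\underline{Condition (R2)}: By (R3) and \eqref{eq:means}, $a\ge\frac12-C/L$, so $\mu\ge(\frac12-C/L)\|b\|^2$. We pair the second line of \eqref{eq:slow} with $\hb=b-\bar b$. Using \eqref{eq:Phibounds}, $|\bar b|\le C\delta\|b\|$ and $\int|ab|\le C\|b\|$, we find
\[
\nu\langle\hb,\Delta\hb\rangle/\Delta\tau=2\mu+\OO(\delta)(\mu+\|b\|^2)\ge(1-C\delta)\|\hb\|^2 .
\]
This is the first inequality in \eqref{eq:growth}, and it implies $\nu\|\Delta\hb\|\ge(1-C\delta)\|\hb\|\Delta\tau$. By (R1), $H=(1+\OO(\delta))Z$, so $\Delta\tau=(1+\OO(\delta))\gamma\theta H$. Since $\|\Delta A\|_F^2\ge\eps^2\nu\|\Delta\hb\|^2$, the descent inequality \eqref{eq:descent} gives
\[
H-H^+\ge\frac{H^2-(H^+)^2}{2H}\ge(1-C\delta)\frac{\nu\|\Delta\hb\|^2}{\Delta\tau}\ge(1-C\delta)\|\hb\|\|\Delta\hb\|.
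\]
The second inequality in \eqref{eq:growth} follows. As $\|\Delta\hb\|\le C\delta\|\hb\|$, we also get $H-H^+\ge0.49(\|\hb^+\|^2-\|\hb\|^2)$. Hence $z^+$ satisfies (R2).

\smallskip\noindent\underline{Condition (R3)}: By (R2), $\|\hb\|^2\le0.7$. By (R3) and $\int\ha=1$, we have $1\le\|\ha\|^2\le\frac43\|\ha\|\|\hb\|+5$, so $\|\ha\|\le3$. The numbers $m_1=\int(\ha^2-\hb^2)$ and $m_2=2\int\ha\hb$ thus satisfy $0.3\le m_1\le9$ and $|m_2|\le6$. Fix a layer and omit its index. Since $1+|\hz|^2\le21\ha^2$, \eqref{eq:gradPhi} and \eqref{eq:slow} give
\begin{equation}\label{eq:layer}
\Delta\ha/\Delta\tau=\hb^2-\ha^2+m_1+\OO(\delta\ha^2),\qquad\nu\Delta\hb/\Delta\tau=2\ha\hb-m_2+\OO(\delta\ha^2).
\end{equation}
The step has size $\OO(L^{-4/3})$, so each of the three constraints in (R3) only needs checking when it is nearly active.
\begin{itemize}
\item If $\ha\le0.51$, then $\Delta\ha/\Delta\tau\ge0.3-0.51^2-C\delta>0$.
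\item If $|\hb|\ge3.9\ha$, then $(4\Delta\ha-\Delta|\hb|)/\Delta\tau\ge(56-8-C\delta)\ha^2-6>0$.
\item If $\ha\ge\frac43|\hb|+4.9$, then $0.9\ha^2\ge\hb^2+21$. Using $\Delta|\hb|\ge\operatorname{sgn}(\hb)\Delta\hb$, we get
\[
(\Delta\ha-\tfrac43\Delta|\hb|)/\Delta\tau\le\hb^2-(1-C\delta)\ha^2+9+8<0 .
\]
\end{itemize}
Hence $z^+$ satisfies (R3). If $|\hb|\ge4$, then $\ha\le3|\hb|$, and \eqref{eq:layer} gives $\nu\Delta|\hb|/\Delta\tau\ge(\frac12-C\delta)\hb^2-6>0$. This is the last claim of the lemma.

\smallskip\noindent\underline{Condition (R4)}: In this step all quantities are evaluated at $z^+$, which satisfies (R1), (R3) and $\int|z|^3\le R$. By \eqref{eq:values}, $\|z-\hz\|_\infty=\OO(\delta)$ and
\begin{equation}\label{eq:Zhat}
Z=\textstyle\frac13\int\ha^3-\int\ha\hb^2+\OO(\delta).
\end{equation}
By (R3), $\ha^2\le2\hb^2+225$. We multiply by $\ha$, integrate and use $Z>0$ to obtain $\int\ha^3\le\frac23\int\ha^3+225+C\delta$. Thus $\int\ha^3\le676$, and $\int|z|^3\le17^{3/2}\cdot676+C\delta<R/2$.
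\end{proof}

We now show that trajectories starting near zero enter $\RR$. Let $t_0=\lceil12\gamma^{-1}\log L\rceil$.

\begin{proposition}\label{prop:conv}
Let $a(0)=0$, $\bar b(0)=0$ and $\|b(0)\|_\infty\le L^{-1/2}$, and put $\beta=\|b(0)\|$.
\begin{itemize}
\item[(i)] We have $\|\hb(t)-b(0)\|_\infty\le\beta/2$ for $t\le t_0$, and $z(t)\in\RR$ for $t\ge t_0$.
\item[(ii)] If $\beta>0$, then $z(t)$ converges geometrically, uniformly over initializations with the same $\beta$. The limit has zero loss, satisfies \textup{(R2)--(R4)}, and $\|\hb\|_\infty^2\ge\int\ha\hb^2\ge\frac14$ at the limit.
\item[(iii)] We have $J(A(t))\ge c\eps^6L^{-2}$ for $t\le c\eta^{-1}L^2\log L$, and for all $t$ if $\beta=0$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We prove by induction that $\|a(t)\|_\infty\le3$ and $\|b(t)-b(0)\|_\infty\le\beta/2$ for $t\le t_0$. Assume this up to time $t-1$. By Lemma \ref{lem:fast}, $\kappa=\OO(1/L)$ and $\|b\|\le2\beta$ up to time $t$. Let $S=|X|+|Y|/\beta$. If $\beta=0$, then $b$ and $Y$ stay zero and we take $S=|X|$. Initially $|Y|\le C\beta/L$ and $S=1+\OO(\delta)$. By \eqref{eq:X} and \eqref{eq:Y}, $S^+\le(1-\gamma/4)S+C\gamma L^{1/6}\theta$. Solving this recursion, and then \eqref{eq:Y}, we get
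\begin{equation}\label{eq:S}
S(t)\le(1+C\delta)e^{-\gamma t/4}+CL^{1/6}\theta,\qquad|Y(t)|\le CL^{-1/3}\beta .
\end{equation}
By \eqref{eq:values}, $|\bar a(t)-1|\le1+C\delta$ and $|\bar b(t)|\le CL^{-1/3}\beta$. Subtracting the means in \eqref{eq:da} and \eqref{eq:db} gives $\|\Delta\ha\|_\infty\le C\gamma/L$ and $\|\Delta\hb\|_\infty\le C\gamma\|b\|_\infty/L\le C\gamma L^{-1/2}\beta$. Hence
\[
\|\ha(t)-1\|_\infty\le CL^{-1}\log L,\qquad\|\hb(t)-b(0)\|_\infty\le C\beta L^{-1/2}\log L .
\]
This closes the induction and proves the first claim.

For $L\ge L_0$ we have $e^{-\gamma t_0/4}\le L^{-3}\le\theta$, so $S(t_0)\le CL^{1/6}\theta$. Consequently $z(t_0)=(1,0)+\OO(\delta)$ uniformly, and both $Z$ and $H$ equal $\frac13+\OO(\delta)$ at time $t_0$. Since $\|b(t_0)\|\ge\beta/2$, we obtain $z(t_0)\in\RR$. Lemma \ref{lem:inv} covers the later times.

(ii) By \eqref{eq:growth}, $\|\hb\|$ increases after $t_0$ and so stays above $\beta/2$. Hence $H^+\le(1-c\gamma\theta\beta^2)H$, while $\|\Delta z\|_\infty\le CH$ by \eqref{eq:means}. This gives the convergence. Conditions (R2)--(R4) are closed. At the limit $Z=0$, and $\int\ha^3\ge1$ by Jensen's inequality, so \eqref{eq:Zhat} gives $\int\ha\hb^2\ge\frac14$.

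(iii) Suppose that $t\ge t_0$ and $\|\hb\|_\infty\le\frac14$. Then $Z\ge\frac14$ by \eqref{eq:Zhat}, so $J\ge c\eps^6L^{-2}$. Also $\|\Delta\hb\|_\infty\le C\eta L^{-2}\|\hb\|_\infty$ by (R3) and \eqref{eq:slow}. Since $\|\hb(t_0)\|_\infty\le2\|b(0)\|_\infty\le2L^{-1/2}$, this regime lasts for the stated time. Earlier times are covered because the loss is non-increasing.
\end{proof}

\subsection{Convergence to a prescribed profile}\label{sec:finite}

When $\beta>0$, we extend $z(t)$ to $t\in[0,\infty]$ by linear interpolation and by its limit.

\begin{lemma}\label{lem:degree}
Let $0<\beta\le1/L$ and $r\in(2\beta,\infty]$, and let $\psi\in\R^L$ be non-zero with mean zero. There are an initialization as in Proposition \ref{prop:conv} with $\|b(0)\|=\beta$, and a time $t^*\in[t_0,\infty]$, such that $\hb(t^*)$ is a positive multiple of $\psi$ and $\|\hb(t^*)\|\le r$, with equality if $t^*<\infty$.
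\end{lemma}
\begin{proof}
Let $\mathbb S$ be the sphere of vectors $\chi\in\R^L$ with $\bar\chi=0$ and $\|\chi\|=1$. Let $\hb(t;\chi)$ correspond to the initialization $(0,\beta\chi)$, which is admissible because $\|\chi\|_\infty\le L^{1/2}$. By Proposition \ref{prop:conv} (ii), $\hb$ is continuous on $[0,\infty]\times\mathbb S$. Its norm lies in $[\beta/2,3\beta/2]$ for $t\le t_0$, and is strictly increasing on $[t_0,\infty]$ by \eqref{eq:growth}. In particular $\hb$ never vanishes.

Let $t^*(\chi)=\sup\{t:\|\hb(t;\chi)\|<r\}$. For finite $t\ge t_0$, the sets $\{t^*>t\}=\{\|\hb(t;\cdot)\|<r\}$ and $\{t^*<t\}=\{\|\hb(t;\cdot)\|>r\}$ are open, so $t^*$ is continuous. As $[0,\infty]$ is contractible, $t^*$ is homotopic to the constant $0$. Therefore
\[
\mathbb S\to\mathbb S,\qquad\chi\mapsto\hb(t^*(\chi);\chi)\big/\|\hb(t^*(\chi);\chi)\|
\]
is homotopic to the identity. It has degree one, so it is surjective and takes the value $\psi/\|\psi\|$.
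\end{proof}

\begin{theorem}\label{thm:finite}
Under Assumption \ref{ass}, let $\phi\in\R^L$ be non-constant and let $\rho>0$. There is an initialization with $\|A(0)\|_F\le\rho$ for which the following hold.
\begin{itemize}
\item[(i)] Gradient descent converges to weights $A(\infty)$ with $J(A(\infty))=0$ and $\|A(\infty)\|_F\le C\eps$.
\item[(ii)] There are $\lambda,\lambda'\in\R$ with $\lambda(\max\phi-\min\phi)\ge\eps/2$ such that
\[
L^{1/2}\,\ee^\top A_k(\infty)\,\ee=\lambda\phi_k+\lambda',\qquad k=1,\dots,L .
\]
\item[(iii)] For every neighbourhood $\mathcal U$ of $A(\infty)$, there is a neighbourhood of $A(0)$ in $\R^{L\times d\times d}$ from which gradient descent converges to a point of $\mathcal U$ with zero loss.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:degree} with $\psi=\phi-\bar\phi$, $r=\infty$ and $\beta$ small enough, so that $t^*=\infty$. Since $L^{1/2}\ee^\top A_k\ee=\eps b_k$, claims (i) and (ii) follow from Proposition \ref{prop:conv} (ii).

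For (iii) we follow \cite{AMA}, with constants that may depend on $A(\infty)$. The loss is analytic, so \L ojasiewicz's inequality gives $\|\nabla J\|_F\ge cJ^\vartheta$ on a closed ball $\mathcal B\subset\mathcal U$ centred at $A(\infty)$, for some $\vartheta\in(0,1)$. By \eqref{eq:descent} and concavity, $\|\Delta A\|_F\le C(J^{1-\vartheta}-(J^+)^{1-\vartheta})$ on $\mathcal B$. A trajectory that comes close enough to $A(\infty)$ therefore stays in $\mathcal B$ and has finite length. Its limit is a critical point in $\mathcal B$, hence a zero of $J$. Every initialization near $A(0)$ produces such a trajectory, by continuity of a finite number of steps.
\end{proof}

\begin{remark}
In \cite{CRX}, smoothness is measured by $\bar g=\frac L2\sum_k\|A_{k+1}-A_k\|_F^2$, which stays bounded in their setting. For $\phi_k=(-1)^k$, Theorem \ref{thm:finite} takes $\bar g$ from an arbitrarily small value to at least $\eps^2(L-1)/8$. This is the largest possible order, since $\bar g\le2L\|A\|_F^2$.
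\end{remark}

\subsection{Scaling limits of the trained weights}\label{sec:limit}

To let $L\to\infty$, we must also control the profile $a$ and the factor $\lambda$. We work in the Banach space of bounded Borel maps $z\colon[0,1]\to\R^2$ with the supremum norm. There $\Phi$ is smooth and $\FF$ is Lipschitz on bounded sets. Consider the closed convex set
\[
\KK=\big\{z:\ \bar a=1,\ \bar b=0,\ a\ge\tfrac12,\ \textstyle\int|z|^3\le R\big\}.
\]
An \emph{$(M,\varrho)$-path} is a Lipschitz curve in $\KK$, bounded by $M$, that is differentiable with $\|\dot z-\FF(z)\|_\infty\le\varrho$ outside a countable set of times.

For a trajectory of Proposition \ref{prop:conv} with $\beta>0$, let $\tau(t)$ be the sum of the steps $\Delta\tau$ from $t_0$ to $t$, interpolated linearly. It is strictly increasing, and $\tau(\infty)<\infty$ because $Z$ decays geometrically. We may therefore view $\hz$ as a function of $\tau$ on a compact interval. Below, $C_M$ may also depend on $M$.

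\begin{lemma}\label{lem:path}
Suppose that $\|\hb(t^*)\|_\infty\le M$ for some $t^*\in[t_0,\infty]$. Then $\hz$ is a $(C_M,C_ML^{-3/4})$-path on $[0,\tau(t^*)]$, and $\|\hb(t^*)\|\le2\beta\exp(C_M\tau(t^*))$. Moreover $\Phi(\hz(t^*))\ge-C_M/L$, and $|\Phi(\hz(t^*))|\le C_M/L$ if $t^*=\infty$.
\end{lemma}
\begin{proof}
By the last claim of Lemma \ref{lem:inv}, $\|\hb\|_\infty\le M+5$ on $[t_0,t^*]$. By (R3), $\|z\|_\infty\le C_M$ there, so $\kappa\le C_M/L$. By \eqref{eq:means}, the curve $\hz$ stays within $C_M/L$ of the iterate $z(t)$ during step $t$. The first claim now follows from \eqref{eq:slow}, which also gives $\|\Delta\hb\|\le C_M\|\hb\|\Delta\tau$ and hence the second. The bounds on $\Phi$ follow from \eqref{eq:values}, since $Z>0$ at integer times and $Z=0$ at the limit.
\end{proof}

The next lemma is a cone condition. It says that on a path with a long past, $a$ is determined by $b$.

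\begin{lemma}\label{lem:cone}
Let $z,z'$ be $(M,\varrho)$-paths on a common time interval of length $T$. At the final time, for all $s,s'\in[0,1]$,
\[
|a(s)-a'(s')|\le C_M\big(|b(s)-b'(s')|+\|b-b'\|+|s-s'|+\varrho+e^{-T/16}\big).
\]
\end{lemma}
\begin{proof}
Let $\psi$ be bounded and $\Psi(s)=\int_0^s\psi$, so that $|\Psi|\le\|\psi\|$. On $\KK$,
\begin{align*}
D_a^2\Phi[\psi,\psi]&=\int a\big(2\psi^2+4\eps a\psi\Psi+\tfrac43\eps^2a^2\Psi^2\big)E_a\ge\int a(\psi^2-3\eps^2a^2\Psi^2)E_a\ge\tfrac14\|\psi\|^2,\\
-D_b^2\Phi[\psi,\psi]&=\int a\big(2\psi^2+8\eps b\psi\Psi+4\eps^2b^2\Psi^2\big)E_b\ge\int a(\psi^2-12\eps^2b^2\Psi^2)E_b\ge\tfrac14\|\psi\|^2 .
\end{align*}
The smallness of $\eps$ needed here depends on $R$ but not on $M$. Let $Q=\|a-a'\|^2-\nu\|b-b'\|^2$, and recall that $z-z'$ has mean zero. In $\dot Q$, write $\nabla\Phi(z)-\nabla\Phi(z')$ as the integral of the Hessian along $[z',z]\subset\KK$. The mixed derivatives cancel, leaving
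\begin{equation}\label{eq:Q}
\dot Q\le-\tfrac12\|z-z'\|^2+C\varrho\|z-z'\|\le-\tfrac14\|z-z'\|^2+C\varrho^2 .
\end{equation}
Now let $p=a(s)-a'(s')$ and $q=b(s)-b'(s')$. Evaluate $a,b,E_a,E_b$ at $s$ and $a',b'$ at $s'$. By \eqref{eq:gradPhi},
\begin{equation}\label{eq:pq}
\dot p=-E_a(a+a')p+E_b(b+b')q+r_1,\qquad\nu\dot q=E_b(b+b')p+E_b(a+a')q+r_2,
\end{equation}
where $|r_1|+|r_2|\le C_M(\|z-z'\|+|s-s'|+\varrho)$. The mixed terms cancel again in the derivative of $p^2-\nu q^2$. Since $a+a'\ge1$ and $E_a,E_b\ge\frac12$, there is a constant $K$, depending on $M$, such that
\[
\frac{d}{d\tau}(p^2-\nu q^2)\le-\tfrac12(p^2+q^2)+K\big(\|z-z'\|^2+|s-s'|^2+\varrho^2\big).
\]
By \eqref{eq:Q}, the function $\Lambda=p^2-\nu q^2+8KQ$ satisfies $\dot\Lambda\le-\Lambda/8+C_M(|s-s'|^2+\varrho^2)$. At the final time, therefore, $\Lambda\le C_M(e^{-T/8}+|s-s'|^2+\varrho^2)$. It remains to note that $p^2\le\Lambda+\nu q^2+8K\nu\|b-b'\|^2$.
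\end{proof}

Let $\omega_\phi$ denote the modulus of continuity of $\phi$, and adopt the convention $A_0=A_1$.

\begin{theorem}\label{thm:limit}
Fix the data and the learning rate as in Assumption \ref{ass}. Let $\phi\colon[0,1]\to\R$ be continuous and non-constant, and let $(\rho_L)$ be any positive sequence. There are initializations with $\|A^{(L)}(0)\|_F\le\rho_L$, from which gradient descent converges to weights $A^{(L)}(\infty)$ with zero loss, and a function $\overline A^*\colon[0,1]\to\R^{d\times d}$, such that for all large $L$,
\begin{equation}\label{eq:rate}
\sup_{s\in[0,1]}\big\|L^{1/2}A^{(L)}_{\lfloor Ls\rfloor}(\infty)-\overline A^*_s\big\|_F\le C_\phi\big(\omega_\phi(1/L)+L^{-3/4}\big).
\end{equation}
For some $\lambda>0$ and all $s,s'\in[0,1]$, the limit satisfies
\begin{equation}\label{eq:shape}
\ee^\top\overline A^*_s\,\ee=\lambda(\phi(s)-\bar\phi),\qquad\|\overline A^*_s-\overline A^*_{s'}\|_F\le C_\phi\big(|\phi(s)-\phi(s')|+|s-s'|\big).
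\end{equation}
\end{theorem}
\begin{proof}
We may assume that $\bar\phi=0$. In this proof, constants may depend on everything except $L$. For a continuous function $\psi$ with mean zero, let $\psi_L$ be the vector $(\psi(k/L))_k$ minus its mean, so that $\|\psi_L-\psi\|_\infty\le2\omega_\psi(1/L)$. We always apply Lemma \ref{lem:degree} with $\beta\le e^{-L}$, small enough that $\|A(0)\|_F\le\rho_L$. By Lemma \ref{lem:path}, a point with $\|\hb\|_\infty\le C$ and $\|\hb\|\ge c$ is then reached only after a slow time of at least $cL$. The last term in Lemma \ref{lem:cone} is thus $\OO(e^{-cL})$ at such points.

\smallskip\noindent\underline{Construction of the limit}: Lemma \ref{lem:degree} with $r=\infty$ gives trajectories with $\hb(\infty)=\lambda_L\phi_L$ and $\lambda_L>0$. By Proposition \ref{prop:conv} (ii), $\lambda_L\|\phi_L\|\le1$ and $\lambda_L\|\phi_L\|_\infty\ge\frac12$. Along a subsequence, therefore, $\lambda_L\to\lambda_*\in(0,\infty)$. By Lemma \ref{lem:path}, the trajectories are $(M,CL^{-3/4})$-paths for a fixed $M$. We shift their slow times so that they all end at $\tau=0$.

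By Lemma \ref{lem:cone} with $s=s'$, the endpoints form a Cauchy sequence along the subsequence. By Gr\"onwall's inequality backward in time, the paths converge locally uniformly to a solution $z^*\colon(-\infty,0]\to\KK$ of $\dot z=\FF(z)$. It is bounded by $M$, and
\[
b^*(0)=\lambda_*\phi,\qquad\Phi(z^*(0))=0 .
\]
Set $\overline A^*=\eps(a^*(0)P+b^*(0)\Pi)$. Lemma \ref{lem:cone} with $z=z'=z^*$, $\varrho=0$ and $T\to\infty$ gives \eqref{eq:shape}.

By \eqref{eq:Phibounds}, $c\|b^*\|^2\le\langle b^*,\FF_b(z^*)\rangle\le C\|b^*\|^2$. So $\|b^*(\tau)\|$ never vanishes and tends to zero as $\tau\to-\infty$. It also follows that
\begin{equation}\label{eq:transversal}
\frac d{d\tau}\Phi(z^*)=-\|\FF_a(z^*)\|^2-\nu\|\FF_b(z^*)\|^2<0 .
\end{equation}
We extend the solution $z^*$ to a time $\tau_1>0$, small enough that \eqref{eq:transversal} holds up to $\tau_1$.

\smallskip\noindent\underline{Choice of the initializations}: To obtain convergence along the whole sequence, with a rate, we now aim at an earlier point of $z^*$. Fix $\tau_0<0$ such that $\psi=b^*(\tau_0)$ satisfies $(2M+5)\|\psi\|^2\le\frac18$. By \eqref{eq:shape}, and by Gr\"onwall's inequality in \eqref{eq:pq} with $z=z'=z^*$, we have $\omega_\psi(h)\le C(\omega_\phi(h)+h)$. With $\varrho_L=\omega_\phi(1/L)+L^{-3/4}$, this gives $\|\psi_L-\psi\|_\infty\le C\varrho_L$.

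For each large $L$, apply Lemma \ref{lem:degree} to $\psi_L$ with $r=\|\psi_L\|$. If $t^*$ were infinite, (R3) would give $\int\ha\hb^2\le(2M+5)\|\psi_L\|^2<\frac14$ at the limit, contradicting Proposition \ref{prop:conv} (ii). Hence $t^*<\infty$ and $\hb(t^*)=\psi_L$. These are the trajectories in the statement.

\smallskip\noindent\underline{Rate of convergence}: Shift the slow time so that $t^*$ corresponds to $\tau_0$, and let $\tau_L$ correspond to $t=\infty$. By Lemmas \ref{lem:path} and \ref{lem:cone}, $\|\hz-z^*\|_\infty\le C\varrho_L$ at time $\tau_0$. As long as this distance is at most $1$, Lemma \ref{lem:path} applies with a fixed bound. For large $L$, Gr\"onwall's inequality therefore gives
\[
\|\hz-z^*\|_\infty\le C\varrho_L\quad\text{on }[\tau_0,\min(\tau_L,\tau_1)].
\]
Since $\Phi(\hz)\ge-C/L$ on this interval and $\Phi(z^*(\tau_1))<0$, we have $\tau_L<\tau_1$ for large $L$. Then $|\Phi(z^*(\tau_L))|\le C\varrho_L$ by Lemma \ref{lem:path}, and $|\tau_L|\le C\varrho_L$ by \eqref{eq:transversal}. Together with \eqref{eq:means}, this shows that the trained profile is uniformly within $C\varrho_L$ of $z^*(0)$. By \eqref{eq:shape}, passing to the index $\lfloor Ls\rfloor$ costs a further $C\varrho_L$, and \eqref{eq:rate} follows.
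\end{proof}

\begin{corollary}\label{cor:p}
For each $p\ge1$, the limit $\overline A^*$ has finite $p$-variation if and only if $\phi$ does. In particular, both of the following occur for the same data and learning rate.
\begin{itemize}
\item[(i)] The rescaled trained weights converge uniformly to a limit with infinite $p$-variation for every $p<\infty$.
\item[(ii)] They converge uniformly at rate $o(L^{-1/2})$ to a limit that has finite $p$-variation exactly when $p\ge2$.
\end{itemize}
\end{corollary}
\begin{proof}
The equivalence follows from \eqref{eq:shape}. A periodic function of finite $p$-variation satisfies $\int|\phi(s+h)-\phi(s)|^p\,ds=\OO(h)$, so its $m$-th Fourier coefficient is $\OO(m^{-1/p})$. Take $\phi(s)=\sum_{j\ge1}c_j\cos(2^{j+1}\pi s)$. The choice $c_j=j^{-2}$ gives (i). The choice $c_j=j^{-1}2^{-j/2}$ excludes every $p<2$ and has $\omega_\phi(h)\le C\sum_jc_j\min(1,2^jh)=o(h^{1/2})$, which gives (ii).
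\end{proof}
Since $A^{(L)}(t)$ converges for each $L$, the same limits are obtained with any sufficiently large finite stopping times $T_L$.

\begin{remark}\label{rem:unit}
The proofs use neither the sign of $\eps$ nor the value of the common length of the inputs. Let $\eps'<0$ satisfy $e^{2\eps}+e^{2\eps'}=2$. In $\R^{2d}$, take the inputs $2^{-1/2}(x_i,\pm x_i)$ with labels $2^{-1/2}(e^{\eps P}x_i,\pm e^{\eps'P}x_i)$. For block-diagonal weights, the off-diagonal blocks of the gradient cancel between the two signs, so our construction applies to each block separately. All inputs and labels are now unit vectors, and the $2N$ inputs have coherence $1/(N-1)$. This variant satisfies \cite[Assumption 2.1]{CRX} except for the value of the constant in its $\OO(1/N)$ bound on the coherence.
\end{remark}

\subsection{Regularity below the threshold}\label{sec:indep}

By Gershgorin's theorem, $N$ unit vectors with coherence below $1/(N-1)$ are linearly independent. The next result therefore shows that no smaller coherence allows rough limits for arbitrarily small initial losses.

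\begin{proposition}\label{prop:indep}
Let $\sigma\in C^2$ satisfy $\sigma(0)=0$, $\sigma'(0)=1$ and $|\sigma'|,|\sigma''|\le1$. Let the inputs be unit vectors whose Gram matrix has smallest eigenvalue $\lambda>0$, and let $|y_i|\le2$. Suppose that $\max_k\|A_k(0)\|_F\le1/L$, and that $J(A(0))$, $\eta$ and $1/L$ are small enough in terms of $N,d,\lambda$. Then for all $t,j,k$,
\[
J(A(t))\le\Big(1-\frac{\eta\lambda}{2N}\Big)^tJ(A(0)),\qquad L^{1/2}\|A_k(t)-A_j(t)\|_F\le C\Big(\frac{|k-j|}L+L^{-1/2}\Big).
\]
Consequently, every pointwise scaling limit, along any depths and any stopping times $T_L\le\infty$, is Lipschitz.
\end{proposition}
\begin{proof}
Put $B_k=L^{1/2}A_k$, $r_i=h_L^{x_i}-y_i$ and $p_k^i=(\partial h_L^{x_i}/\partial h_k^{x_i})^\top r_i$. Then $\Delta B_k=-\eta\Gamma_k$, where
\[
\Gamma_k=\frac1N\sum_i\operatorname{diag}\big(\sigma'(A_kh_{k-1}^{x_i})\big)\,p_k^i\,(h_{k-1}^{x_i})^\top .
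\]
Suppose that $\max_k\|B_k\|_F\le\alpha\le\frac12$. From one layer to the next, $h^{x_i}_k$ changes by $\OO(\alpha/L)$ and $p_k^i$ by $\OO(\alpha|r_i|/L)$. The entries of $\sigma'$ equal $1+\OO(\alpha L^{-1/2})$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma_k=\frac1N\sum_ir_ix_i^\top+\OO(\alpha J^{1/2}),\qquad\|\Gamma_k-\Gamma_j\|_F\le CJ^{1/2}\Big(\frac{|k-j|}L+L^{-1/2}\Big).
\end{equation}
The leading term has squared norm at least $2\lambda J/N$. Fix $\alpha$ so small that $\|\nabla J\|_F^2=L^{-1}\sum_k\|\Gamma_k\|_F^2\ge\lambda J/N$. By \eqref{eq:descent}, the loss decays as stated for as long as $\max_k\|B_k\|_F\le\alpha$. Over this period $\sum_t\eta J(A(t))^{1/2}\le4N\lambda^{-1}J(A(0))^{1/2}$, so at the next iterate
\[
\|B_k\|_F\le L^{-1/2}+C\lambda^{-1}J(A(0))^{1/2}\le\alpha .
\]
By induction these bounds hold for all $t$, and the weights converge. Summing the second estimate in \eqref{eq:Gamma} over time completes the proof.
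\end{proof}

\section{Conclusion}

With residual scaling $L^{-1/2}$, a small initialization and a small initial loss, scaling limits of trained weights are Lipschitz whenever the coherence of the inputs is below $1/(N-1)$. At that value, a fixed dataset with linear labels admits interpolating solutions of every profile, each reached from arbitrarily near the origin. A smooth activation and gradient descent therefore do not by themselves guarantee regularity in depth.

Our initializations are tailored to the profile. The law of the trained weights on the simplex under independent Gaussian initialization remains open. Determining it requires following the trajectory outside the family \eqref{eq:family}.

\appendix
\section{Expansion of the residuals and their gradients}\label{app:expand}

This section contains the proof of Lemma \ref{lem:expand}. We have $|f|\le1$, $|z_k|/L\le\kappa\le\frac12$ and $\int|z|\le C$. By \eqref{eq:uvw}, the ratios $u_k/u_0$, $v_k/v_0$ and $w_k/w_0$ are therefore all $1+\OO(\eps)$.

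\paragraph{One layer}
Put $x=\eps a/L$, $p=\eps^2a^2u^2/L$ and $q=\eps^2b^2v^2/L$. These three numbers are $\OO(\kappa)$, and
\[
\log g=\log(1+x)+\log\Big(1+\frac x{1+x}\big(f(p,q)-1\big)\Big).
\]
The last term is analytic near the origin, and vanishes when $x=0$ and when $p=q=0$. Separating its value at $q=0$, we can write it as $-x[\frac13p\chi_1(x,p)+q\chi_2(x,p,q)]$, where $\chi_1,\chi_2$ are analytic and equal to $1$ at the origin. Thus
\begin{equation}\label{eq:logg}
\log g=\log\Big(1+\frac{\eps a}L\Big)-\frac{\eps^3}{L^2}G,\qquad G(a,b,u,v)=\frac13a^3u^2\chi_1+ab^2v^2\chi_2 .
\end{equation}
We have $\chi_i=1+\OO(\kappa)$, and each of $a\partial_a$, $b\partial_b$, $u\partial_u$, $v\partial_v$ maps $\chi_i$ to a quantity that is $\OO(\kappa)$. As $\chi_1$ does not depend on $b$ or $v$,
\begin{equation}\label{eq:dG}
\begin{aligned}
\partial_aG&=a^2u^2+b^2v^2+\OO(\kappa|z|^2),&\partial_bG&=2abv^2(1+\OO(\kappa)),\\
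u\partial_uG&=\tfrac23a^3u^2+\OO(\kappa|z|^3),&v\partial_vG&=2ab^2v^2(1+\OO(\kappa)).
\end{aligned}
\end{equation}

\paragraph{Values}
Summing \eqref{eq:logg} shows that $\log(u_k/u_0)$ and $\log(w_k/w_0)$ both equal $\eps\int_0^{k/L}a+\OO(\eps/L)$, and that
\[
\log(v_k/v_0)=\eps\int_0^{k/L}b+\OO\Big(\frac\eps L\int|b|\big(|b|+|z|^2\big)\Big).
\]
The last error is both $\OO(\eps/L)$ and $\OO(\eps\kappa\|b\|)$. This proves the estimates of $X$ and $Y$ in \eqref{eq:values}. It also shows that for $s$ in the $k$-th cell,
\begin{equation}\label{eq:cells}
u_{k-1}^2=u_0^2E_a(s)+\OO(\kappa),\quad w_{k-1}^2=w_0^2E_a(s)+\OO(\kappa),\quad v_{k-1}^2=v_0^2E_b(s)+\OO(\kappa).
\end{equation}
The terms $\log(1+\eps a_j/L)$ cancel exactly in $\log(U/W)$, so
\begin{equation}\label{eq:D}
D:=\frac L{\eps^3v_0^2}\log\frac UW=\frac1{v_0^2L}\sum_{j=1}^L\big[G(a_j,0,w_{j-1},0)-G(a_j,b_j,u_{j-1},v_{j-1})\big].
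\end{equation}
By \eqref{eq:cells} and $w_0^2-u_0^2=v_0^2$, we have $D=\Phi+\OO(\kappa)$. Hence $U=W+\OO(1/L)$ and $Z=W\Phi+\OO(\kappa)$.

\paragraph{Gradients of the hidden states}
Fix $k$, and let $\nabla$ stand for $L\,\partial/\partial a_k$ or $L\,\partial/\partial b_k$. The vector $(\nabla\log u_j,\nabla\log v_j)$ vanishes for $j<k$. At $j=k$, by \eqref{eq:logg} and \eqref{eq:dG}, $\nabla_a\log u_k$ and $\nabla_b\log v_k$ equal $\eps(1+\OO(\kappa))$, while $\nabla_b\log u_k$ and $\nabla_a\log v_k$ are $\OO(\eps|a_kb_k|/L)$. For $j>k$, the vector is multiplied at each layer by $I_2+M_j$, where \eqref{eq:dG} gives, entrywise,
\[
\sum_j|M_j|\le\frac CL\begin{pmatrix}1&\mu\\\mu'&1\end{pmatrix},\qquad\mu'=\int a^2|b| .
\]
The same reasoning applies to $w$. By the discrete Gr\"onwall inequality, all these derivatives are $\OO(\eps)$. Inserting this bound into each row of the recursion gives, for $j\ge k$,
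\begin{equation}\label{eq:sens}
\begin{gathered}
\nabla_a\log u_j,\ \nabla_a\log w_j,\ \nabla_b\log v_j=\eps(1+\OO(\kappa)),\\
\nabla_b\log u_j=\OO\big(\eps(|a_kb_k|+\mu)/L\big),\qquad\nabla_a\log v_j=\OO\big(\eps(|a_kb_k|+\mu')/L\big).
\end{gathered}
\end{equation}
Now $|a_kb_k|/L\le\kappa\min(1,|b_k|)$ and $(\mu+\mu')/L\le C\kappa\min(1,\|b\|)$. Taking $j=L$ proves \eqref{eq:gradXY}.

\paragraph{Gradient of $Z$}
We differentiate \eqref{eq:D} using \eqref{eq:dG} and \eqref{eq:sens}:
\begin{align*}
v_0^2\nabla_aD&=a_k^2(w_{k-1}^2-u_{k-1}^2)-b_k^2v_{k-1}^2+\frac{2\eps}{3L}\sum_{j>k}a_j^3(w_{j-1}^2-u_{j-1}^2)+\OO\big(\kappa(1+|z_k|^2)\big),\\
v_0^2\nabla_bD&=-2a_kb_kv_{k-1}^2-\frac{2\eps}L\sum_{j>k}a_jb_j^2v_{j-1}^2+\OO\big(\kappa(|a_kb_k|+\mu)\big).
\end{align*}
By \eqref{eq:cells}, for $s$ in the $k$-th cell these expressions equal $v_0^2\nabla_a\Phi(s)$ and $v_0^2\nabla_b\Phi(s)$, up to errors of the same form. Indeed, the parts of the integrals in \eqref{eq:gradPhi} that lie in this cell are $\OO(|a_k|^3/L)=\OO(\kappa|z_k|^2)$ and $\OO(|a_k|b_k^2/L)=\OO(\kappa|a_kb_k|)$. Finally, $\nabla Z=U\nabla D+Z\nabla\log W$, which gives \eqref{eq:gradZ}.\qed

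\section{Upper bounds on the gradient and Hessian}\label{app:descent}

We prove \eqref{eq:descent} for any activation as in Proposition \ref{prop:indep}, with $|x_i|\le1$ and $|y_i|\le2$. Let $\|A\|_F\le1$, and let primes on $h$ denote derivatives in a direction $B$ with $\|B\|_F=1$. Put $\alpha_k=L^{-1/2}(\|A_k\|_F+\|B_k\|_F)$, so that $\sum_k\alpha_k\le2$ by the Cauchy--Schwarz inequality. From \eqref{eq:net} we obtain successively
\[
|h_k|\le(1+\alpha_k)|h_{k-1}|,\qquad|h_k'|\le(1+\alpha_k)|h_{k-1}'|+C\alpha_k,\qquad|h_k''|\le(1+\alpha_k)|h_{k-1}''|+C\alpha_k,
\]
where each recursion uses the bounds given by the previous ones. Thus $h_L$, $h_L'$ and $h_L''$ are bounded independently of $L$, and so are the gradient and the Hessian of $J$ on the unit ball. If $\|A\|_F\le\frac12$ and $\eta$ is small, the segment $[A,A^+]$ lies in this ball, and Taylor's formula gives \eqref{eq:descent}.\qed

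\end{document}
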